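# Complexity Regularization for Radial Basis Function Networks Without a Ghost Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the risk bounds of Krzyżak and Linder for complexity regularized radial basis function networks with kernels of bounded variation. Their bounds for general losses and for the squared loss both follow from one exponential inequality. It is proved by splitting the given sample at random and applying Jensen's inequality twice, with no second sample and no concentration theorem. The networks are covered by a direct count of sign patterns, without Vapnik–Chervonenkis theory. All four theorems of Krzyżak and Linder are obtained under their conditions on the penalties, and the two general estimation bounds are slightly sharpened.**

***Index Terms*— Complexity regularization, convergence rates, radial basis functions, random covering numbers, symmetrization.**

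## I. Introduction

A network learned from noisy examples must be large enough to approximate the target and small enough to be estimated from the data. Complexity regularization, due to Vapnik [2] and Barron [3], [4], chooses the size by adding a penalty to the empirical risk. For Gaussian radial basis function (RBF) networks the tradeoff was studied by Niyogi and Girosi [5]. Krzyżak and Linder [1] treated every kernel of bounded variation, with unrestricted centers and widths. For $k$ nodes and $n$ observations they obtained an estimation error of order $\sqrt{k\log n/n}$ for Lipschitz losses, and of order $k\log n/n$ for the squared loss.

Their proof imports three substantial results. The first rate uses Pollard's uniform deviation inequality [6], and the second uses the relative deviation inequality of Lee *et al.* [7]. The covering numbers come from Haussler's packing theorem [8], together with several lemmas on the Vapnik–Chervonenkis (VC) dimension. A textbook account of this approach is given by Györfi *et al.* [9].

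Shorter routes to fast rates have since been found. Liang *et al.* [10] introduced offset Rademacher averages for this problem; see also Zhivotovskiy and Hanneke [11] and Vijaykumar [12]. Exponential moments on a doubled sample are bounded directly by Catoni [13], Steinke and Zakynthinou [14], Grünwald *et al.* [15], and Zhang [16, Ch. 4]. The same method gives the recent uniform Bernstein inequality of Li *et al.* [17, Lemma 21]. These direct arguments are the simplest we know and the closest to ours. They draw an independent "ghost" sample and pair it with the real one. They then take a cover or prior that is invariant under exchanges within pairs, use the invariance of the joint law, and bound an average over the two orders of each pair.

In this paper we dispense with the second sample. Each observation is assigned by a fair coin to represent either the expected risk or the empirical risk. The only cover needed is the one on the original sample, and the calculation for pairs is replaced by the one-variable inequality
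$$e^{t-3t^2}+e^{-t}\le 2,\qquad |t|\le 1/8.$$
The resulting Lemma 1 does the work of both probability inequalities quoted in [1], and neither peeling nor integration of tails is needed afterwards.

Several ingredients are borrowed. Splitting an index set at random and integrating out one part is a familiar device in decoupling and symmetrization [18]; we have not seen it used to prove a uniform bound with a variance term. The summation over classes is Barron's [3]. Convexity was used to control the variance in [7], and the midpoint form of that argument appears in [19]. For the covering numbers we discretize the kernel and count cells cut out by hyperplanes in parameter space, as Siegel and Xu [20] do for sigmoids of bounded variation. A bound polynomial in $n$ for each node is enough here, so no packing theorem is required.

Section II fixes the notation. Section III states the two general bounds, and Section IV derives them from Lemma 1. Section V treats RBF networks. Lemma 1 is proved in Appendix A and the covering bound in Appendix B. Theorems 1–4 are numbered as in [1].

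## II. Problem Formulation

Let $Z=(X,Y)$ take values in $R^d\times R$, and let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z$. Write
$$Pg=\mathbf Eg(Z),\qquad P_ng=\frac1n\sum_{i=1}^n g(Z_i).$$
For a nonnegative loss $L$ and a predictor $f$, put $\ell_f(x,y)=L(f(x),y)$. The expected and empirical risks are $J(f)=P\ell_f$ and $J_n(f)=P_n\ell_f$. We denote by $f^*$ a minimizer of $J$ over all measurable functions.

We are given classes $\mathcal F_1,\mathcal F_2,\dots$ with union $\mathcal F$, and penalties $\Delta_{kn}\ge0$. The complexity regularized estimate is a function $f_n\in\mathcal F_{\hat k}$, with $\hat k$ chosen from the data, such that
$$J_n(f_n)+\Delta_{\hat kn}\le J_n(h)+\Delta_{kn}\qquad\text{for all }k\ge1,\ h\in\mathcal F_k. \tag{1}$$
As in [1], the estimate is assumed to exist. We make the usual convention that it, and the suprema below, are measurable.

## III. Estimation Bounds Through Complexity Regularization

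For a class $\mathcal G$ and points $z_1^n=(z_1,\dots,z_n)$, let $N(\epsilon,\mathcal G,z_1^n)$ be the least number of closed balls of radius $\epsilon$ that cover $\mathcal G$ in the distance $n^{-1}\sum_i|g(z_i)-g'(z_i)|$. The symbol $N(\epsilon,\mathcal G)$ denotes any nonrandom almost sure upper bound on this number at the sample points. We need it only for the sample size at hand, so it may depend on $n$. Fix constants $c_k\ge0$ with $\sum_ke^{-c_k}\le1$.

Let $\mathcal H_k=\{\ell_f:f\in\mathcal F_k\}$. For general losses the conditions of [1] are
$$\ell_f(Z)\le B\quad\text{a.s. for each }f\in\mathcal F, \tag{2}$$
$$\Delta_{kn}\ge\sqrt{128B^2\,\frac{\log N(\Delta_{kn}/8,\mathcal H_k)+c_k}{n}}. \tag{3}$$

*Theorem 1:* Under (2) and (3),
$$\mathbf EJ(f_n)-J(f^*)\le\inf_{k\ge1}\Big(\Delta_{kn}+\frac{8B}{\sqrt n}+\inf_{f\in\mathcal F_k}J(f)-J(f^*)\Big).$$

In [1] the place of $\Delta_{kn}+8B/\sqrt n$ is taken by
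$$R_{kn}=\min_{u\ge4\Delta_{kn}}\big(u+9Be^{-nu^2/(512B^2)}\big),$$
which is larger. Indeed, with $x=u\sqrt n/B$, the expression being minimized is at least
$$\Delta_{kn}+\frac B{\sqrt n}\Big(\frac{3x}4+9e^{-x^2/512}\Big).$$
The bracket is at least $9$. This is clear for $x\ge12$, and follows from $e^{-y}\ge1-y$ for $x\le12$.

### A. Squared Error Loss

Let $L(x,y)=(x-y)^2$, and let $B$ now be a bound on the functions in $\mathcal F$. Put $C=\max\{B,1\}$, $C_1=3499C^4$, and $C_2=256C^3$. The condition of [1] on the penalties becomes
$$\Delta_{kn}\ge C_1\,\frac{\log N(\Delta_{kn}/C_2,\mathcal F_k)+c_k}{n}. \tag{4}$$
Define the excess risk by $H(f)=J(f)-\inf_{h\in\mathcal F}J(h)$.

*Theorem 2:* Let $\mathcal F$ be convex, let $|f|\le B$ for all $f\in\mathcal F$, and let $|Y|\le2C$ a.s. Under (4),
$$\mathbf EH(f_n)\le\inf_{k\ge1}\Big(\frac32\Delta_{kn}+2\inf_{f\in\mathcal F_k}H(f)\Big).$$

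The bound in [1] has $2\Delta_{kn}+C_1/(2n)$ in place of $\frac32\Delta_{kn}$. Our condition on $Y$ is not an extra restriction. The proof in [1] uses $|Y|\le B$, and the standing assumption (2) of that paper gives $|Y|\le B+\sqrt B$. Either implies $|Y|\le2C$.

## IV. Proofs

Both theorems follow from the next lemma, which is proved in Appendix A.

*Lemma 1:* For each $j$ in a set of positive integers, let $\mathcal G_j$ be a class of functions with values in $[-1/8,1/8]$ such that $N(\epsilon_j,\mathcal G_j,Z_1^n)\le N_j$ a.s. Then
$$W=\sup_j\sup_{g\in\mathcal G_j}\Big(Pg-P_ng-3Pg^2-4\epsilon_j-\frac{2(\log N_j+c_j)}n\Big)$$
satisfies $\mathbf Ee^{nW/2}\le1$. In particular, $\mathbf EW\le0$ and $\mathbf EW^+\le2/n$, where $W^+=\max\{W,0\}$.

*Proof of Theorem 1:* Put $s_j=\Delta_{jn}+4B/\sqrt n$ and $\lambda_j=s_j/(8B^2)$. Apply Lemma 1 over the indices with $s_j\le B$, taking
$$\mathcal G_j=\{\lambda_j\min(\ell_f,B):f\in\mathcal F_j\},\qquad \epsilon_j=\lambda_j\Delta_{jn}/8,\qquad N_j=N(\Delta_{jn}/8,\mathcal H_j).$$
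If there are no such indices, $W^+=0$. Truncation at $B$ preserves $J(f)$ by (2), and increases neither $J_n(f)$ nor the covering numbers. Dividing the definition of $W$ by $\lambda_j$ and using (3), we get for every $f\in\mathcal F_j$
$$J(f)-J_n(f)\le\frac{3s_j}8+\frac{\Delta_{jn}}2+\frac{\Delta_{jn}^2}{8s_j}+\frac W{\lambda_j}\le s_j+2B\sqrt n\,W^+.$$
The final bound also holds when $s_j>B$, since $J(f)\le B$. Take $f=f_n$ and $j=\hat k$. By (1), for any fixed $h\in\mathcal F_k$,
$$J(f_n)\le J_n(h)+\Delta_{kn}+\frac{4B}{\sqrt n}+2B\sqrt n\,W^+.$$
Taking expectations gives $\mathbf EJ(f_n)\le J(h)+\Delta_{kn}+8B/\sqrt n$. □

*Proof of Theorem 2:* We may restrict attention to $|y|\le2C$. For any two functions $f,h$ bounded by $B$,
$$|\ell_f-\ell_h|\le6C|f-h|,\qquad (f-h)^2=2\ell_f+2\ell_h-4\ell_{(f+h)/2}. \tag{5}$$
If $f,h\in\mathcal F$, then $H((f+h)/2)\ge0$ by convexity. Hence (5) gives
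$$P(\ell_f-\ell_h)^2\le72C^2\big(H(f)+H(h)\big). \tag{6}$$

Fix $h\in\mathcal F_k$, put $\lambda=1/(648C^2)$, and let
$$\mathcal G_j=\{\lambda(\ell_f-\ell_h):f\in\mathcal F_j\}.$$
These functions are bounded by $9C^2\lambda<1/8$. The centers of a cover of $\mathcal F_j$ may be clipped to $[-B,B]$. By (5), Lemma 1 therefore applies with $\epsilon_j=6C\lambda\Delta_{jn}/C_2$ and $N_j=N(\Delta_{jn}/C_2,\mathcal F_j)$. Condition (4) gives
$$4\epsilon_j+\frac{2(\log N_j+c_j)}n\le\Big(\frac{24}{256}+\frac{1296}{3499}\Big)\lambda\Delta_{jn}\le\lambda\Delta_{jn}.$$
Together with (6), this shows that every $f\in\mathcal F_j$ satisfies
$$H(f)-H(h)\le J_n(f)-J_n(h)+\frac{H(f)+H(h)}3+\Delta_{jn}+\frac W\lambda.$$
Take $f=f_n$ and $j=\hat k$. By (1),
$$\frac23H(f_n)\le\frac43H(h)+\Delta_{kn}+\frac W\lambda.$$
Since $\mathbf EW\le0$, the theorem follows. □

## V. RBF Networks

Let $K:[0,\infty)\to[-1,1]$ have total variation $V<\infty$, and fix $b>0$. From now on $\mathcal F_k$ consists of the networks
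$$f(x)=w_0+\sum_{j=1}^kw_jK\big([x-a_j]^tA_j[x-a_j]\big),\qquad\sum_{j=0}^k|w_j|\le b.$$
The centers $a_j\in R^d$ and the nonnegative definite matrices $A_j$ are arbitrary. The constants in $O(\cdot)$ below do not depend on $k\ge1$ or $n\ge2$.

*Theorem 3:* Suppose that $|Y|\le b$ a.s., and that $|L(x,y)-L(x',y)|\le M|x-x'|$ for $|x|,|x'|,|y|\le b$. Put $B=2Mb$. There are penalties satisfying (3) with $\Delta_{kn}=O(\sqrt{k\log n/n})$, and for every such choice
$$\mathbf EJ(f_n)-J(f^*)\le\inf_{k\ge1}\Big(O\Big(\sqrt{\frac{k\log n}n}\Big)+\inf_{f\in\mathcal F_k}J(f)-J(f^*)\Big).$$

*Theorem 4:* Let $L$ be the squared loss, and suppose that $|Y|\le B$ a.s. for some $B\ge b$. There are penalties satisfying (4) with $\Delta_{kn}=O(k\log n/n)$, and for every such choice
$$\mathbf EH(f_n)\le\inf_{k\ge1}\Big(O\Big(\frac{k\log n}n\Big)+2\inf_{f\in\mathcal F_k}H(f)\Big).$$

Both theorems are proved in Appendix B, where explicit penalties are given.

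### A. $L^p$ Losses

The convergence rates of [1] now follow by Maurey's sampling argument (see [21]). Write a nonzero $f\in\mathcal F$ as $\sum_jw_j\phi_j$, where $\phi_0=1$ and the other $\phi_j$ are its nodes. Put $w=\sum_j|w_j|$. Let $h$ be the average of $k$ independent random functions, each equal to $w\,\mathrm{sgn}(w_j)\phi_j$ with probability $|w_j|/w$. Then $h\in\mathcal F_k$, and $h(x)$ has mean $f(x)$ and variance at most $b^2/k$.

It follows that $\mathbf EJ(h)\le J(f)+Mb/\sqrt k$ in the setting of Theorem 3, and $\mathbf EJ(h)\le J(f)+b^2/k$ in that of Theorem 4. Choosing $k=\lceil\sqrt{n/\log n}\,\rceil$ gives
$$\mathbf EJ(f_n)-\inf_{f\in\mathcal F}J(f)=\begin{cases}O\big((\log n/n)^{1/4}\big)&\text{in Theorem 3},\\ O\big((\log n/n)^{1/2}\big)&\text{in Theorem 4}.\end{cases}$$
The first case includes $L(x,y)=|x-y|^p$ for every $p\ge1$. For these losses the infimum equals $J(f^*)$ whenever $f^*$ lies in the $L^p(\mu)$ closure of $\mathcal F$, where $\mu$ is the law of $X$.

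## VI. Conclusion

The estimation bounds and convergence rates of [1] follow from a random split of the sample and a count of sign patterns. The split applies to any bounded class with a random $l_1$ cover, and gives both the slow and the fast rate. The count depends on $n$, unlike the auxiliary covering bound in [1, Lemma 4]. This affects only constants, because the covers are used at radii polynomially small in $n$.

## Appendix A

*Proof of Lemma 1:* Let $\psi(t)=t-3t^2$. For $|t|\le1/8$ we have $|\psi'(t)|\le2$ and $\psi(t)^2\le2t^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$e^{\psi(t)}+e^{-t}\le2-3t^2+2t^2+t^2=2. \tag{7}$$

Fix $j$. Let $S$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the sample. For $g\in\mathcal G_j$ define
$$T_g=\sum_{i\in S}\psi(g(Z_i))-\sum_{i\notin S}g(Z_i),\qquad T'_g=|S|\,P\psi(g)-\sum_{i\notin S}g(Z_i).$$
Averaging $T_g$ over $(Z_i)_{i\in S}$, with $S$ and the other observations fixed, gives $T'_g$. Averaging $T'_g$ over $S$, with the whole sample fixed, gives $\frac n2(P\psi(g)-P_ng)$. The map $(t_g)\mapsto\sup_ge^{t_g}$ is convex, so two applications of Jensen's inequality yield
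$$\mathbf E\sup_ge^{n(P\psi(g)-P_ng)/2}\le\mathbf E\sup_ge^{T'_g}\le\mathbf E\sup_ge^{T_g}. \tag{8}$$

Now fix a sample on which the covering bound holds. There are at most $N_j$ vectors $v$ such that each $g$ satisfies $\sum_i|g(Z_i)-v_i|\le n\epsilon_j$ for one of them. We may clip their coordinates to $[-1/8,1/8]$. Replacing the values $g(Z_i)$ by $v_i$ changes $T_g$ by at most $2n\epsilon_j$, whatever $S$ is. Averaging over $S$ and using (7), we obtain
$$\mathbf E_S\sup_ge^{T_g}\le e^{2n\epsilon_j}\sum_v\prod_{i=1}^n\frac{e^{\psi(v_i)}+e^{-v_i}}2\le N_je^{2n\epsilon_j}.$$
Insert this in (8), multiply by $e^{-2n\epsilon_j-c_j}/N_j$, and sum over $j$. The result is
$$\mathbf Ee^{nW/2}\le\sum_je^{-c_j}\le1.$$
The last two assertions follow from $1+x\le e^x$ and $x^+\le e^x$. □

## Appendix B

*Lemma 2:* Let $D=(d+1)(d+2)/2$. For all $x_1,\dots,x_n\in R^d$,
$$N(2b/n,\mathcal F_k,x_1^n)\le N_{kn}:=\big(2e(n+1)\big)^{k+1}(2Vn^2+1)^{kD}.$$

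*Proof:* We first recall the classical fact that $m$ affine functions on $R^D$ produce at most $(2m+1)^D$ sign vectors in $\{-,0,+\}^m$. This is clear for $m=0$ or $D=0$, and we use induction on $m$. The cells on which the first $m-1$ signs are fixed are convex. If the last function is constant, it splits no cell. Otherwise it splits only cells that meet its zero hyperplane, each into at most three parts. There are at most $(2m-1)^{D-1}$ such cells, so the total is at most
$$(2m-1)^D+2(2m-1)^{D-1}\le(2m+1)^D.$$

Let $V(t)$ be the variation of $K$ on $[0,t]$. For each integer $l\ge1$ put $t_l=\inf\{t:V(t)\ge l/n\}$, provided this set is nonempty. There are at most $nV$ such thresholds. If $s<t$ and $|K(t)-K(s)|\ge1/n$, then $V(s)<l/n\le V(t)$ for some $l$. Thus $s\le t_l\le t$, so $s-t_l$ and $t-t_l$ have different signs in $\{-,0,+\}$.

Each node has the form $K(q(x))$, where $q$ belongs to the $D$-dimensional space of polynomials of degree at most two. Label the node by the signs of the numbers $q(x_i)-t_l$. These are at most $Vn^2$ affine functions of $q$, so there are at most $(2Vn^2+1)^D$ labels. Two nodes with the same label differ by less than $1/n$ at every $x_i$.

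Put $r=k+1$. Label each weight $w_j$ by the integer $\lfloor nr|w_j|/b\rfloor$ and by whether $w_j\ge0$. These $r$ integers sum to at most $nr$, so the weight vector has at most
$$2^r\binom{nr+r}r\le\big(2e(n+1)\big)^r$$
labels. Two weight vectors with the same label are within $b/n$ in $l_1$ norm.

Two networks whose labels all agree therefore differ at each $x_i$ by at most $b/n+\sum_j|w_j|/n\le2b/n$. Choosing one network for each combination of labels that occurs gives the cover. □

*Proof of Theorems 3 and 4:* Take $c_k=2\log k+1$ and put $\Lambda_{kn}=\log N_{kn}+c_k$. Then $1\le\Lambda_{kn}=O(k\log n)$. Every network is bounded by $b$.

For Theorem 3 we may assume that the risks in $\mathcal F$ are finite, since otherwise all are infinite and there is nothing to prove. Replace $L(x,y)$ by $L(x,y)-L(0,y)+Mb$. This leaves the estimate, the covering numbers, and differences of risks unchanged. The new loss lies in $[0,B]$ on $[-b,b]^2$, so (2) holds. Lemma 2 and the Lipschitz condition give $N(B/n,\mathcal H_k,Z_1^n)\le N_{kn}$ a.s. Any penalty with
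$$\Delta_{kn}\ge\sqrt{128B^2\Lambda_{kn}/n}$$
has $\Delta_{kn}/8\ge B/n$, and so satisfies (3). Theorem 1 now gives Theorem 3.

For Theorem 4, a convex combination of members of $\mathcal F_k$ and $\mathcal F_{k'}$ belongs to $\mathcal F_{k+k'}$, so $\mathcal F$ is convex. Any penalty with
$$\Delta_{kn}\ge C_1\Lambda_{kn}/n$$
has $\Delta_{kn}/C_2\ge2b/n$, and so satisfies (4) by Lemma 2. Theorem 2 now gives Theorem 4. □
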